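# Online Markov Decision Processes with Two Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even-Dar, Kakade, and Mansour showed that in a known, uniformly mixing Markov decision process with adversarial rewards and full information, regret of order $\sqrt T$ is possible however large the state space is. We show that this fails when control is split between two cooperating agents. The agents have private observations, common randomness, and all past reward functions. They face an oblivious adversary and compete with the best pair of stationary local policies. If they learn the state and the joint action one step late, state-free $\sqrt T$ regret is still possible. If the delay is two steps or more, the state-free minimax regret is $\Theta((\tau^2T^2\ln K)^{1/3})$. Here $\tau$ is the mixing time, the number $K$ of joint actions exceeds an absolute constant, and $T$ exceeds a constant times $\tau^2\ln K$. For such a fixed $K$ and $N$ observations per agent, the rate is $\min\{\tau^{3/4}N^{1/4}\sqrt T,(\tau T)^{2/3}\}$ up to a polylogarithmic factor in $N$, provided that $N$ exceeds $\tau$ by such a factor. The lower bounds use probabilistically checkable proofs and are unconditional. The matching algorithms are not computationally efficient.

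*Key words:* Markov decision process; regret lower bounds; decentralized control; delayed sharing

## 1. Introduction.

The main theorem of Even-Dar et al. [12] concerns a Markov decision process (MDP) whose dynamics are known and whose rewards are set by an adversary. It bounds the total regret by $O(\tau^2\sqrt{T\log|A|})$, where $\tau$ is the mixing time and $A$ is the action set. The rate is that of the experts problem, and the number of states does not appear. The proof first treats an *idealized* setting, in which a policy collects its steady-state reward immediately. It then shows that the same algorithm works under the true dynamics, because its policy changes slowly.

We ask how far this result extends. Large state spaces often describe systems with several components, each run by a controller that sees only part of the state. A state-free bound would be particularly useful for such systems. The first half of the argument does carry over: two controllers can achieve state-free $\sqrt T$ regret in the idealized setting.

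The second half does not. We construct MDPs in which two controllers cannot profit from changing their behavior gradually, and every algorithm has regret of order at least $T^{2/3}$. This is so even though their pooled observations and actions always determine the state, and even if the state is announced to both of them two steps late. We also prove matching upper bounds.

The results are as follows, with $K$ joint actions. Theorem 5.1 gives the parameter ranges, which are those of the abstract.

| Setting | Worst-case regret |
|---|---|
| Idealized, no sharing | $O(\sqrt{\tau T\ln K})$ |
| Sharing delay 1 | $O(\tau\sqrt{T\ln K})$ |
| Sharing delay at least 2, or no sharing | $\Theta((\tau^2T^2\ln K)^{1/3})$ |
| The same, with $N$ observations per agent and fixed $K$ | $\widetilde\Theta(\min\{\tau^{3/4}N^{1/4}\sqrt T,\ (\tau T)^{2/3}\})$ |

Thus one can keep the rate $\sqrt T$ or the independence of the state space, but not both. The price of keeping $\sqrt T$ is the fourth root of the number of observations.

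### 1.1. The team model: Motivation.

Consider the inventory example of [12] with two stores instead of one. Demands are correlated and have a known distribution, while prices vary arbitrarily and are public afterwards. Each manager sees local stock at once and receives the other store's records with a delay. The managers want to earn nearly as much as the best fixed pair of local ordering rules.

A single manager can move from one rule to another by slowly shifting action probabilities. For two managers, the intermediate rules may be badly coordinated. They can instead use common randomness to jump together, but a jump may conflict with decisions already made. Our example turns this difficulty into a lower bound. Its dynamics continually test that both agents act according to one codeword, and that it is the codeword they used a step earlier.

### 1.2. Related work.

Neu et al. [21] sharpened the analysis of [12]. Dick et al. [9] treated the problem as online linear optimization over stationary distributions, a view that we also use. Bhatia and Sridharan [6] bounded regret under general dynamics by a complexity term plus a stability term, and showed that both terms are needed in general.

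The closest upper bound for our problem is that of Abbasi-Yadkori et al. [1]. They run a rarely switching experts algorithm (Geulen et al. [14]) on a class of policies. Applied to two agents, this gives regret of order $\sqrt{NT}$ for fixed $\tau$ and $K$. We improve $\sqrt N$ to $N^{1/4}$ by adding a strongly convex term to the exponential weights. Agarwal et al. [2] used this idea, with the analogous gain, for online convex optimization with few switches. Our $T^{2/3}$ upper bound uses the blocking argument of Merhav et al. [19].

The main contribution is the lower bound. Regret of order $T^{2/3}$ is known to arise from bandit feedback with switching costs (Dekel et al. [8]) and from adaptive adversaries (Cesa-Bianchi et al. [7]). In our model, each reward function is fixed in advance and revealed in full, and switching carries no explicit charge. We know of no earlier lower bound above $\sqrt T$ in this model. We borrow the use of repeated random rewards from lower bounds for switching costs [14], the constraint-versus-variable game from Fortnow et al. [13], and assignment testers from [3, 11].

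Decentralized MDPs are hard to solve even offline (Tsitsiklis and Athans [23], Bernstein et al. [5]). Those results concern computation, whereas our lower bound holds for computationally unbounded agents. Regret guarantees for teams with linear or convex structure appear in [15, 18].

Delayed sharing was introduced by Witsenhausen [25]. Varaiya and Walrand [24] showed that his conjectured separation theorem holds for delay one and fails for longer delays. We find the same boundary for regret. Our algorithm for delay one uses the common-information viewpoint (see Nayyar et al. [20]).

## 2. The model.

A *team MDP* has a finite state space $S$, a finite joint action set $A=A^1\times A^2$, transition probabilities $P(\cdot\mid s,a)$, and an initial distribution $d_1$. In state $s$, agent $i$ observes $o^i(s)$, where the map $o^i$ takes at most $N$ values. Both agents know all these objects. Throughout, $K\ge4$ is an upper bound on $|A|$. Before play begins, an adversary fixes reward functions $r_1,\dots,r_T:S\times A\to[0,1]$.

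In an *algorithm with delay* $\Delta\in\{1,2,\dots,\infty\}$, the action $a^i_t$ of agent $i$ is an arbitrary function of:

- a random seed common to both agents;
- the past reward functions $r_1,\dots,r_{t-1}$;
- the agent's own observations $o^i(s_1),\dots,o^i(s_t)$;
- the states and joint actions $(s_{t'},a_{t'})$ for $t'\le t-\Delta$.

The case $\Delta=\infty$ is that of no sharing.

A *local policy* has the form $\pi(s)=(\pi^1(o^1(s)),\pi^2(o^2(s)))$. Let $\Pi$ be the set of local policies, so that $\ln|\Pi|\le N\ln K$. We write $V(\cdot)=\mathrm E\sum_{t\le T}r_t(s_t,a_t)$ for the total return, without the factor $1/T$ used in [12]. The regret of an algorithm $\mathcal A$ is

$$\sup_{r_1,\dots,r_T}\Big[\max_{\pi\in\Pi}V(\pi)-V(\mathcal A)\Big].$$

If agent 1 observes the state and agent 2 has a single action, this is the problem of [12].

### 2.1. Mixing time.

We assume the contraction property used in [12]. There is a $\tau\ge1$ such that every stationary randomized policy $\pi$, local or not, satisfies

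$$\|dP^\pi-d'P^\pi\|_1\le e^{-1/\tau}\|d-d'\|_1\quad\text{for all distributions }d,d'. \tag{1}$$

Here $P^\pi$ is the state transition matrix under $\pi$. Let $\mu_\pi$ be the stationary state-action distribution of $\pi$, and let $\eta_r(\pi)=\langle r,\mu_\pi\rangle$. The distributions $\mu_\pi$ form the polytope $\Lambda$ of all distributions $\mu$ on $S\times A$ that satisfy

$$\sum_{a'}\mu(s',a')=\sum_{s,a}\mu(s,a)P(s'\mid s,a)\quad\text{for all }s'.$$

We will repeatedly use $\sum_{j\ge0}e^{-j/\tau}\le\tau+1\le2\tau$. The first lemma bounds the cost of changing policies.

**Lemma 2.1.** *If a fixed sequence of policies $\pi_1,\dots,\pi_T$ changes $J$ times, then its return differs from $\sum_t\eta_{r_t}(\pi_t)$ by at most $2\tau(J+1)$.*

*Proof.* By (1), $j$ steps after a policy $\pi$ is adopted, the state-action distribution is within total variation distance $e^{-j/\tau}$ of $\mu_\pi$. Sum over $j$ in each of the $J+1$ runs. □

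The second lemma is the source of all our state-free upper bounds. Set $D=11\tau\ln K$.

**Lemma 2.2.** *There is a distribution $\nu$ on $S\times A$ with $\mathrm{KL}(\mu\|\nu)\le D$ for all $\mu\in\Lambda$.*

*Proof.* Let $\nu_t$ be the law of $(s_t,a_t)$ when actions are uniformly random, and let $\nu=\sum_{t\ge1}2^{-t}\nu_t$. Fix $\mu=\mu_\pi$. The law of $(s_t,a_t)$ under $\pi$ is pointwise at most $K^t\nu_t$. Hence, by (1), every set $B$ satisfies

$$\mu(B)\le(2K)^t\nu(B)+e^{-(t-1)/\tau}.$$

For $B_t=\{\mu>2(2K)^t\nu\}$, this gives $\mu(B_t)\le2e^{-(t-1)/\tau}$. The sets $B_t$ are nested, so $\ln(\mu/\nu)\le\ln2+\ln(2K)\big(1+\sum_{t\ge1}\mathbf 1_{B_t}\big)$ on the support of $\mu$. Therefore $\mathrm{KL}(\mu\|\nu)\le\ln2+(2\tau+3)\ln(2K)\le D$. □

## 3. Best expert algorithms.

All our upper bounds use one version of following the regularized leader. Let $\mathcal Z$ be a compact convex set of distributions on a finite set, and let $p\mapsto\mu_p$ be a linear map from $\mathcal Z$ into $\Lambda$. For $\alpha>0$ and $\beta\ge0$, define

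$$\Psi(p)=\alpha\,\mathrm{KL}(\mu_p\|\nu)+\beta\,\mathrm{KL}(p\|\mathrm{uniform}).$$

**Algorithm 1. Regularized Leader.** At time $t$, choose $p_t\in\mathcal Z$ to maximize $\Gamma_t(p)=\sum_{t'<t}\langle r_{t'},\mu_p\rangle-\Psi(p)$, breaking ties by a fixed rule. Write $\mu_t=\mu_{p_t}$.

**Proposition 1.** *For every $p\in\mathcal Z$,*

$$\sum_{t=1}^T\langle r_t,\mu_p-\mu_t\rangle\le\Psi(p)+\frac12\sum_{t=1}^T\|\mu_{t+1}-\mu_t\|_1 .$$

*Moreover, $\|\mu_{t+1}-\mu_t\|_1\le1/(2\alpha)$. If $\beta>0$, then $\|p_{t+1}-p_t\|_1\le1/(4\sqrt{\alpha\beta})$.*

*Proof.* Put $x_t=\|\mu_{t+1}-\mu_t\|_1$ and $y_t=\|p_{t+1}-p_t\|_1$. Since rewards lie in $[0,1]$, we have $\langle r_t,\mu_{t+1}-\mu_t\rangle\le x_t/2$. The be-the-leader induction (see [16]) gives $\sum_t\langle r_t,\mu_p-\mu_{t+1}\rangle\le\Psi(p)$, and the first claim follows.

Relative entropy is 1-strongly convex in $\ell_1$. So each of $\Gamma_t(p_t)-\Gamma_t(p_{t+1})$ and $\Gamma_{t+1}(p_{t+1})-\Gamma_{t+1}(p_t)$ is at least $(\alpha x_t^2+\beta y_t^2)/2$. Adding them yields $\alpha x_t^2+\beta y_t^2\le x_t/2$. Thus $x_t\le1/(2\alpha)$ and $\beta y_t^2\le x_t/2-\alpha x_t^2\le1/(16\alpha)$. □

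## 4. Online team MDP: Idealized setting.

In the idealized setting of [12], the team picks $\pi_t\in\Pi$ and is credited with $\eta_{r_t}(\pi_t)$. Decentralization causes no difficulty here.

**Theorem 4.1.** *Under (1), the agents can choose $\pi_t\in\Pi$ from the seed and the past rewards so that, for every $\pi\in\Pi$,*

$$\mathrm E\sum_{t=1}^T\eta_{r_t}(\pi_t)\ge\sum_{t=1}^T\eta_{r_t}(\pi)-\sqrt{DT}.$$

*Proof.* Let $\mathcal Z$ consist of all distributions on $\Pi$, with $\mu_p=\sum_\pi p(\pi)\mu_\pi$. Both agents run Algorithm 1 with $\beta=0$ and $\alpha=\sqrt{T/(4D)}$, and use the seed to draw the same $\pi_t\sim p_t$. By Proposition 1 and Lemma 2.2, the regret is at most $\alpha D+T/(4\alpha)=\sqrt{DT}$. □

## 5. Online team MDP: The general setting.

Let $\mathcal R_\Delta(T,\tau,K,N)$ be the supremum of the optimal regret with delay $\Delta$, taken over all team MDPs that satisfy (1) and have at most $K$ joint actions and $N$ observations per agent. We write $N=\infty$ when the number of observations is unrestricted.

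**Theorem 5.1.** *There are absolute constants $c,C,K_0>0$ such that the following hold for all $\tau\ge1$, $K\ge K_0$, and $T\ge C\tau^2\ln K$.*

*(a) With delay one, $\mathcal R_1(T,\tau,K,\infty)\le6\tau\sqrt{T\ln K}+4\tau$.*

*(b) For $2\le\Delta\le\infty$,*

$$c\,(\tau^2T^2\ln K)^{1/3}\le\mathcal R_\Delta(T,\tau,K,\infty)\le13\,(\tau^2T^2\ln K)^{1/3}.$$

*(c) For $2\le\Delta\le\infty$ and $3\le N<\infty$,*

$$\mathcal R_\Delta(T,\tau,K,N)\le4\tau^{3/4}N^{1/4}\sqrt{T\ln K}+4\tau .$$

*If also $N'=N/(\ln N)^C$ is at least $C\tau$, then*

$$\mathcal R_\Delta(T,\tau,K,N)\ge c\min\{\tau^{3/4}(N')^{1/4}\sqrt T,\ (\tau T)^{2/3}\}.$$

*Both lower bounds hold for MDPs in which the agents' pooled observations and past actions determine the current state.*

### 5.1. The analysis: Upper bounds.

**Delay one.** The agents simulate a stationary process and couple it to the real one. Write $z$ for a state-action pair. Let $\mathcal Z$ be the set of distributions $p(z,\pi)$ on $(S\times A)\times\Pi$ whose first marginal $\mu_p$ satisfies

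$$\mu_p(s',a')=\sum_{z,\pi}p(z,\pi)P(s'\mid z)\mathbf 1[\pi(s')=a']. \tag{2}$$

This set is a polytope. Summing (2) over $a'$ shows that $\mu_p\in\Lambda$. For each $\pi\in\Pi$, the product of $\mu_\pi$ with the point mass at $\pi$ belongs to $\mathcal Z$.

The agents run Algorithm 1 with $\beta=0$. At the start of step $t$, they hold a common simulated pair $\tilde z_t$ with law $\mu_t$. Using the seed, they proceed as follows.

1. They draw $\pi_t\sim p_t(\cdot\mid\tilde z_t)$ and play this local policy, producing $z_t=(s_t,\pi_t(s_t))$.
2. When $s_t$ is announced, they draw $\tilde s_t\sim P(\cdot\mid\tilde z_t)$, maximally coupled with $s_t$ given the past. By (2), the pair $\hat z_t=(\tilde s_t,\pi_t(\tilde s_t))$ has law $\mu_t$.
3. They draw $\tilde z_{t+1}\sim\mu_{t+1}$, maximally coupled with $\hat z_t$.

Let $\delta_t=\Pr[\tilde s_t\ne s_t]$. The pairs $z_t$ and $\hat z_t$ use the same policy. So (1), applied to point masses, gives

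$$\delta_{t+1}\le e^{-1/\tau}\delta_t+\Pr[\tilde z_{t+1}\ne\hat z_t]\le e^{-1/\tau}\delta_t+\frac1{4\alpha}.$$

Hence $\sum_t\delta_t\le2\tau(1+T/(4\alpha))$. Also, $\mathrm E\,r_t(z_t)\ge\langle r_t,\mu_t\rangle-\delta_t$. By Proposition 1, and Lemma 2.1 for the comparator, the regret is at most $\alpha D+3\tau T/(4\alpha)+4\tau$. The best $\alpha$ gives $\sqrt{3\tau DT}+4\tau$, which proves (a).

**No sharing, any number of observations.** Split time into $n=\lceil T/B\rceil$ blocks of length at most $B=\lceil(\tau T/\ln K)^{1/3}\rceil\le T$. Use one policy per block. Choose it by Theorem 4.1, applied to the block sums of the rewards divided by $B$. By Lemma 2.1, the regret is at most

$$B\sqrt{Dn}+2\tau(n+1)\le\sqrt{2DTB}+\frac{2\tau T}B+4\tau\le(\sqrt{44}+2+4)(\tau^2T^2\ln K)^{1/3}.$$

This proves the upper bound in (b).

**No sharing, $N$ observations.** Run Algorithm 1 on the distributions over $\Pi$, now with $\beta>0$. Use the seed to draw $\pi_t\sim p_t$, coupling consecutive draws maximally. The expected number of changes is at most $T/(8\sqrt{\alpha\beta})$. Since $\|\mu_{t+1}-\mu_t\|_1\le\|p_{t+1}-p_t\|_1$, Proposition 1 and Lemma 2.1 bound the regret by

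$$\alpha D+\beta N\ln K+\frac{3\tau T}{8\sqrt{\alpha\beta}}+4\tau .$$

Let $\rho=\frac12\sqrt{\tau T}\,(DN\ln K)^{1/4}$, and take $\alpha=\rho/D$ and $\beta=\rho/(N\ln K)$. The bound becomes $\frac72\rho+4\tau$, which proves the upper bound in (c).

### 5.2. The analysis: Lower bounds.

Both lower bounds come from one family of MDPs. Below, $\Sigma$ is an alphabet of absolute constant size, and all unspecified constants are absolute.

**Theorem 5.2.** *Let $\tau\ge1$ and $L=\lfloor\tau\rfloor$. Let $m\ge1$ be an integer, and put $M=mL$. Let $k$ be a power of two with*

$$6400M\le k\le\big(T\sqrt M/(2L)\big)^{2/3}. \tag{3}$$

*There is a team MDP satisfying (1), with $2^{m+1}|\Sigma|^3$ joint actions, in which every algorithm with delay two has regret $\Omega((Mk)^{1/4}\sqrt{LT})$. The pooled observations and past actions determine its state. If $m=1$, each agent has at most $k(\ln k)^{O(1)}$ observations.*

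The proof has four parts. First, we find a set of words whose correlations with $k$ fixed vectors are all small, but can be aligned with a typical pattern of signs. Second, we build a game that the agents can win only by agreeing on such a word. Third, we embed the game in an MDP so that changing the word costs order $\tau$. Finally, we reward one correlation at a time, for a period too short to pay for a change.

**Flat words.** Let $H$ be the $k\times k$ Walsh–Hadamard matrix, so that $G=H/\sqrt k$ is orthogonal. Put $R=400\log_2k$ and $\ell=kR$. Divide the positions $[\ell]$ into $k$ groups of size $R$. For $y\in\{\pm1\}^\ell$, let $\bar y\in[-1,1]^k$ be the vector of group averages. Let $h_j\in\{\pm1\}^\ell$ equal $H_{ji}$ throughout group $i$, and define

$$\mathrm{cor}_j(y)=\frac{\langle h_j,y\rangle}\ell=\frac{(G\bar y)_j}{\sqrt k},\qquad \mathcal Y=\Big\{y:\ |\mathrm{cor}_j(y)|\le\frac2{\sqrt k}\text{ for all }j\Big\}.$$

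The next lemma is in the spirit of Kashin's splitting theorem [17], and has a short direct proof.

**Lemma 5.1.** *For uniform $\sigma\in\{\pm1\}^k$, we have $\mathrm E\max_{y\in\mathcal Y}\sum_j\sigma_j\mathrm{cor}_j(y)\ge\sqrt k/400$.*

*Proof.* Linear programming duality gives

$$\omega(\sigma):=\max\{\langle\sigma,Gz\rangle:\|z\|_\infty\le1,\ \|Gz\|_\infty\le1\}=\min_{q\in\mathbb R^k}\big(\|\sigma-Gq\|_1+\|q\|_1\big).$$

Suppose that $\omega(\sigma)\le k/100$. Round a minimizer $q$ toward zero to an integer vector $q'$. Then $\|q'\|_1\le k/100$ and $\|q-q'\|_2^2\le\|q\|_1\le k/100$. It follows that

$$\|\sigma-Gq'\|_1\le k/100+\sqrt k\,\|q-q'\|_2\le0.11k .$$

So $\sigma$ differs from the sign vector of $Gq'$ in at most $0.11k$ places, where zero is given the sign $+1$. For a fixed $q'$, Hoeffding's inequality bounds the probability of this event by $e^{-2(0.39)^2k}\le e^{-0.3k}$. The number of possible $q'$ is at most $e^{5k/100}(\sum_{i\in\mathbb Z}e^{-5|i|})^k\le e^{0.07k}$. Therefore $\Pr[\omega(\sigma)\le k/100]\le e^{-0.23k}\le1/2$.

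Now suppose that $\omega(\sigma)>k/100$, and let $z$ be a maximizer. Round its coordinates independently and without bias to adjacent points of the grid $\{-1,-1+2/R,\dots,1\}$. The result equals $\bar y$ for some word $y$. By Hoeffding's inequality, $\Pr[\|G(\bar y-z)\|_\infty>1]\le2ke^{-R^2/2}<1$, so some outcome has $y\in\mathcal Y$. Every outcome satisfies $|\langle\sigma,G(\bar y-z)\rangle|\le2k/R\le k/200$. Thus the maximum in the lemma is at least $\sqrt k/200$ for this $\sigma$.

For every other $\sigma$, the maximum is nonnegative, because $\mathcal Y$ contains a word with $\bar y=0$. □

**A game that enforces agreement.** We use two published results. Write $\mathrm{dist}$ for relative Hamming distance.

**Proposition 2** (Spielman [22]). *For every $n$, there is an encoding $\mathrm{Enc}$ of $n$-bit strings by $O(n)$-bit strings, computed by a circuit of size $O(n)$, such that the encodings of distinct strings differ in $\Omega(n)$ places.*

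**Proposition 3** (assignment testers; Dinur [10, §9], building on Ben-Sasson and Sudan [4]). *There are a finite alphabet $\Sigma\supseteq\{\pm1\}$ and a constant $\varepsilon_0>0$ with the following property. Consider a Boolean circuit of size $n$, with input variables $X$, that accepts a nonempty set $\mathcal C\subseteq\{\pm1\}^X$. There is a multigraph $(W,\mathcal E)$ of size $n(\log n)^{O(1)}$, with $X\subseteq W$ and a set of allowed pairs in $\Sigma^2$ for each edge, such that:*

- *every word of $\mathcal C$ extends to an assignment $W\to\Sigma$ that satisfies all edges;*
- *every $g:W\to\Sigma$ that is Boolean on $X$ violates at least a fraction $\varepsilon_0\,\mathrm{dist}(g|_X,\mathcal C)$ of the edges.*

The size bounds on the circuit and the multigraph are needed only for Theorem 5.1(c).

In a *game*, agent 1 receives a uniform question $u\in\mathcal U$ and agent 2 receives a question $v\sim Q(\cdot\mid u)$ in $W$. A test is then applied to the two questions and the two answers. For answer tables $f:\mathcal U\to A^1$ and $g:W\to A^2$, let $\mathrm{rej}(f,g)$ be the probability that the test fails.

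In our game, each $u$ specifies a *probe* $\mathbf i(u)=(i_1,\dots,i_m)$, which is uniform on $[\ell]^m$. Each answer of agent 1 includes a *report* in $\{\pm1\}^m$. The report is *truthful for* $y$ if it equals $(y_{i_1},\dots,y_{i_m})$.

**Lemma 5.2.** *There is such a game, with $|A^1||A^2|=2^{m+1}|\Sigma|^3$, that has the following properties.*

*(i) For each $y\in\mathcal Y$, there are tables $f_y,g_y$ with $\mathrm{rej}(f_y,g_y)=0$ such that all reports of $f_y$ are truthful for $y$.*

*(ii) There are maps $\mathrm{dec}_1,\mathrm{dec}_2$ from tables to $\mathcal Y$, and an absolute constant $C_1$, such that for all $f,g$,*

$$\mathbf 1[\mathrm{dec}_1f\ne\mathrm{dec}_2g]+\Pr_u[f(u)\text{ is not truthful for }\mathrm{dec}_1f]\le C_1\,\mathrm{rej}(f,g).$$

*(iii) If $m=1$, then $|\mathcal U|,|W|\le k(\ln k)^{O(1)}$.*

*Proof.* Let $y^\oplus$ list the products $\prod_{l\in\theta}y_{i_l}$ over all $\mathbf i\in[\ell]^m$ and $\theta\subseteq[m]$. Put $w(y)=(y^\oplus,\mathrm{Enc}(y^\oplus))$ and $\mathcal C=\{w(y):y\in\mathcal Y\}$. Let $X$ index the coordinates of these words, and let $X_0\subseteq X$ index the first part. Then $|X|=O(|X_0|)$, and distinct words of $\mathcal C$ have relative distance $\Omega(1)$. Apply Proposition 3 to a circuit that accepts exactly $\mathcal C$.

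Let $|\mathcal U|$ be the least multiple of $\ell^m$ that is at least $\max\{|X|,|\mathcal E|\}$. By taking residues, assign to each $u$ a probe $\mathbf i(u)$, an input variable $x(u)\in X$, and an edge $e(u)\in\mathcal E$. The probe is exactly uniform. Each variable and each edge has at least half of its uniform probability.

Agent 1 answers with a report $\hat y\in\{\pm1\}^m$, a bit claimed for $x(u)$, and two symbols claimed for the endpoints of $e(u)$. The report also counts as claiming the value $\prod_{l\in\theta}\hat y_l$ for each variable $(\mathbf i(u),\theta)\in X_0$.

The question $v$ is one of the following, each with probability $1/4$: the variable $(\mathbf i(u),\theta)$ for a uniform $\theta$, the variable $x(u)$, the first endpoint of $e(u)$, or its second endpoint. Agent 2 answers with a symbol of $\Sigma$. On $X$, any symbol other than $-1$ is read as $+1$. The test passes if the claimed pair is allowed on $e(u)$ and every claim about $v$ agrees with agent 2's answer.

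For (i), let both agents answer according to a satisfying extension of $w(y)$.

For (iii), membership in $\mathcal C$ can be checked by forming the group sums, applying the fast Walsh–Hadamard transform, and recomputing $w(y)$. When $m=1$, this takes a circuit of size $k(\ln k)^{O(1)}$.

For (ii), let $\rho=\mathrm{rej}(f,g)$. Let $f_X(x)$ be the majority of the bits that $f$ claims for $x(u)$, over the questions with $x(u)=x$. Define $\mathrm{dec}_1f$ and $\mathrm{dec}_2g$ to be words $y$ for which $w(y)$ is nearest to $f_X$ and to $g|_X$, respectively. Break all ties by fixed rules.

The second kind of question gives $\rho\ge\mathrm{dist}(f_X,g|_X)/16$. If $g$ violates $e(u)$, then at least one of the two endpoint questions fails, so $\rho\ge\varepsilon_0\,\mathrm{dist}(g|_X,\mathcal C)/8$. By the triangle inequality,

$$\mathrm{dist}\big(w(\mathrm{dec}_1f),w(\mathrm{dec}_2g)\big)\le2\,\mathrm{dist}(f_X,g|_X)+2\,\mathrm{dist}(g|_X,\mathcal C)=O(\rho).$$

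Since $\mathcal C$ has constant relative distance, $\mathbf 1[\mathrm{dec}_1f\ne\mathrm{dec}_2g]=O(\rho)$.

If a report is not truthful for $\mathrm{dec}_2g$, then half of its products disagree with $w(\mathrm{dec}_2g)$. When such a product is queried, either the test fails or $g$ also disagrees with $w(\mathrm{dec}_2g)$ there. Hence

$$\tfrac12\Pr_u[f(u)\text{ is not truthful for }\mathrm{dec}_2g]\le4\rho+\frac{|X|}{|X_0|}\mathrm{dist}(g|_X,\mathcal C)=O(\rho).$$

Together with the bound on the indicator, this proves (ii). □

**The MDP.** Let $\lambda=e^{-1/\tau}$. At each time $t$, Nature independently draws a uniform question $u_t\in\mathcal U$, a uniform *pad* $\xi_t\in\mathbb Z_3$, and a *mode* $\chi_t\in\mathbb Z_3$. The first mode is $\chi_1=0$, and later modes follow the table. The question $v_t$ is then drawn with fresh randomness.

| Mode | Probability | Law of $v_t$ | The test at time $t$ is applied to |
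|---|---|---|---|
| 0 (restart) | $1-\lambda$ | $Q(\cdot\mid u_t)$ | $(u_t,a^1_t)$ and $(v_t,a^2_t)$ |
| 1 (present) | $\lambda/2$ | $Q(\cdot\mid u_t)$ | $(u_t,a^1_t)$ and $(v_t,a^2_t)$ |
| 2 (echo) | $\lambda/2$ | $Q(\cdot\mid u_{t-1})$ | $(u_{t-1},a^1_{t-1})$ and $(v_t,a^2_t)$ |

Agent 1 observes $(u_t,\xi_t)$. Agent 2 observes $(v_t,\zeta_t)$, where $\zeta_t=\xi_t+\chi_t$.

The state $s_t$ consists of $(u_t,v_t,\xi_t,\chi_t)$, a *log*, and a *flag*. Let $t_0\le t$ be the time of the latest restart. The log lists the pairs $(u_{t'},a^1_{t'})$ for $\max\{t_0,t-L\}\le t'<t$. The flag records whether a test failed during $[t_0,t-1]$. Let $F_t$ indicate that the flag is set or that the test at time $t$ fails. This is a fixed function of $(s_t,a_t)$.

These rules define a finite, time-homogeneous MDP. Whatever the state and action, with probability $1-\lambda$ the next state is drawn from the initial distribution, so (1) holds. The pooled observations reveal $\chi_t=\zeta_t-\xi_t$. Together with the past actions, they therefore determine the state.

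**Taking the delay into account.** Fix an algorithm with delay two. The rewards will be random, and independent of the seed and of Nature. Let $\mathcal F_t$ be generated by the seed, the entire reward sequence, and Nature's draws through time $t$.

Let $f_t$ be the table giving agent 1's action at time $t$ for each possible value of $u_t$, with the rest of its information held fixed. Define $g_t$ likewise for agent 2. Actions on impossible histories are set arbitrarily. The delay enters the proof only through the following facts, which hold given $\mathcal F_{t-1}$:

$$\begin{aligned}
&f_t\text{ is determined by }\xi_t, &&\quad f_{t+1}\text{ is determined by }(u_t,\xi_t,\xi_{t+1}),\\
&g_t\text{ is determined by }\zeta_t, &&\quad g_{t+1}\text{ is determined by }(v_t,\zeta_t,\zeta_{t+1}).
\end{aligned}\tag{4}$$

Put $y^t=\mathrm{dec}_1f_t$ and $\tilde y^t=\mathrm{dec}_2g_t$. Call step $t$ *irregular* if the report at time $t$ is not truthful for $y^t$, or if $y^{t+1}\ne y^t$.

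**Lemma 5.3.** *For $2\le t<T$,*

$$\Pr[t\text{ is irregular}\mid\mathcal F_{t-1}]\le78C_1\Pr[\text{a test fails at }t\text{ or }t+1\mid\mathcal F_{t-1}].$$

*Proof.* Condition on $\mathcal F_{t-1}$ throughout, and let $p$ be the probability on the right. Modes 1 and 2 each have probability at least $1/6$.

Truthfulness at time $t$ depends only on $(u_t,\xi_t)$, so we may compute its probability given $\chi_t=1$. Given also $\xi_t$, the tables $f_t,g_t$ are fixed, and $(u_t,v_t)$ has the distribution of the game. By Lemma 5.2, an untruthful report has probability at most $6C_1p$.

Write $\Pr_{ab}$ for probability given $(\chi_t,\chi_{t+1})=(a,b)$. By (4), the event $y^{t+1}\ne y^t$ is independent of these two modes. Thus

$$\Pr[y^{t+1}\ne y^t]\le{\Pr}_{21}[y^{t+1}\ne\tilde y^{t+1}]+{\Pr}_{21}[\tilde y^{t+1}\ne y^t]. \tag{5}$$

For the first term, condition further on $\mathcal F_t$ and $\xi_{t+1}$. The test at time $t+1$ is then a fresh play of the game with the fixed tables $f_{t+1},g_{t+1}$. By Lemma 5.2, the term is at most $36C_1p$.

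The event in the second term is determined by $(\xi_t,v_t,\zeta_t,\zeta_{t+1})$. Because the pad $\xi_{t+1}$ is uniform, this tuple has the same law under $\Pr_{21}$ and $\Pr_{22}$. We evaluate the term under $\Pr_{22}$. There, $v_t$ is generated from $u_{t-1}$, so the tuple is independent of $(u_t,v_{t+1})$. Conditioning on the tuple fixes $f_t$ and $g_{t+1}$, and the test at time $t+1$ is a fresh play of the game with these tables. So the second term of (5) is also at most $36C_1p$. □

Let $I_t$ be the event that some step in $[\max\{2,t-L\},t-1]$ is irregular.

**Lemma 5.4.** *There is an absolute constant $C_2\ge1$ such that $\Pr[I_t]\le C_2\,\mathrm EF_t$ for all $t\le T$.*

*Proof.* We may assume $t\ge3$. Let $t_1=\max\{2,t-L\}$. Let $E$ be the event that a test fails in $[t_1,t]$, and let $E_{t'}\in\mathcal F_{t'-1}$ be the event that none fails in $[t_1,t'-1]$. By Lemma 5.3,

$$\begin{aligned}
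\Pr[I_t]&\le\Pr[E]+\sum_{t'=t_1}^{t-1}\Pr[E_{t'}\text{ and }t'\text{ is irregular}]\\
&\le\Pr[E]+78C_1\sum_{t'=t_1}^{t-1}\Pr[\text{the first failure in }[t_1,t]\text{ is at }t'\text{ or }t'+1]\\
&\le(1+156C_1)\Pr[E].
\end{aligned}$$

Given the history through the first failure in $[t_1,t]$, the probability of no later restart through time $t$ is at least $\lambda^L\ge1/e$. In that case $F_t=1$. Hence $\Pr[E]\le e\,\mathrm EF_t$. □

**The rewards.** Fix $j\in[k]$. A log entry with probe $\mathbf i$ and report $\hat y$ supplies the $m$ signs $h_j(i_l)\hat y_l$. If the log in state $s$ has $L$ entries, call the resulting signs $\phi_1,\dots,\phi_M$ and define

$$Y_j(s)=\frac12\,\mathrm{Im}\prod_{n=1}^M\Big(1+\frac{\sqrt{-1}\,\phi_n}{\sqrt M}\Big).$$

If the log is shorter, set $Y_j(s)=0$. This is a bounded substitute for a normalized sum of the signs, since $|Y_j|\le\frac12(1+1/M)^{M/2}<1$.

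Let $t>L$, and suppose that the reports at times $t-L,\dots,t-1$ are replaced by truthful reports for a fixed $y\in\mathcal Y$. The log is full with probability $\lambda^L$, and the probed positions are independent and uniform. The expectation of $Y_j(s_t)$ is then

$$\psi_j(y)=\frac{\lambda^L}2\,\mathrm{Im}\Big(1+\frac{\sqrt{-1}\,\mathrm{cor}_j(y)}{\sqrt M}\Big)^M .$$

Put $\gamma=\sqrt{M/k}$, which is at most $1/80$ by (3). The number $z=\sqrt M\,\mathrm{cor}_j(y)$ satisfies $|z|\le2\gamma$. By the binomial theorem, the imaginary part above differs from $z$ by at most $\sum_{n\ge3}|z|^n/n!\le8\gamma^3$. Using Lemma 5.1, we obtain

$$|\psi_j(y)|\le2\gamma,\qquad \mathrm E\max_{y\in\mathcal Y}\sum_j\sigma_j\psi_j(y)\ge\frac1{2e}\Big(\frac{\gamma k}{400}-8\gamma^3k\Big)\ge\frac{\gamma k}{1600e}. \tag{6}$$

Let $B=\lceil L/\gamma\rceil$, so that $2L\le B\le2L/\gamma$. By (3), $T\ge2kL/\gamma\ge kB+1$. Hence $\kappa=\lfloor(T-1)/(kB)\rfloor$ is at least $T/(4kB)$.

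Starting at time 2, lay out $\kappa k$ consecutive blocks of length $B$. Assign to each block $b$ an index $j(b)\in[k]$, using every index $\kappa$ times. Also assign to it an independent uniform sign $\sigma_b$. The last $B-L$ steps of a block are called *active*. With $\varepsilon=1/(20C_2)$, define the reward function at time $t$ by

$$r_t(s_t,a_t)=\frac34-\frac12F_t+\begin{cases}\varepsilon\sigma_bY_{j(b)}(s_t)&\text{if }t\text{ is active in block }b,\\0&\text{otherwise.}\end{cases}$$

These functions take values in $[0,1]$ and are drawn before play begins.

**Lemma 5.5.** *Every algorithm $\mathcal A$ with delay two has $\mathrm E\,V(\mathcal A)\le3T/4$, where the expectation is over the signs.*

*Proof.* Fix a block $b$ with first step $t_b$, and write $j=j(b)$. Let $t$ be active in this block. Outside $I_t$, all reports at times $t-L,\dots,t-1$ are truthful for $y^{t-L}$. Both $y^{t-L}$ and $\sigma_b$ are determined by $\mathcal F_{t-L-1}$ and $\xi_{t-L}$. They are therefore independent of $u_{t-L},\dots,u_{t-1}$ and $\chi_{t-L+1},\dots,\chi_t$. Since $|Y_j|\le1$,

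$$\mathrm E[\sigma_bY_j(s_t)]\le\mathrm E[\sigma_b\psi_j(y^{t-L})]+2\Pr[I_t].$$

The word $y^{t_b}$ is independent of $\sigma_b$, because no earlier reward involves that sign. So $\mathrm E[\sigma_b\psi_j(y^{t_b})]=0$. Let $J_b$ be the event that $y^{t-L}\ne y^{t_b}$ for some active $t$ in the block. Then (6) gives

$$\mathrm E[\sigma_b\psi_j(y^{t-L})]\le4\gamma\Pr[J_b].$$

On $J_b$, some step $t'\in[t_b,t_b+B-L-2]$ is irregular. Then $I_{t'+1},\dots,I_{t'+L}$ all occur, and these $L$ times lie in the block. Thus $L\Pr[J_b]\le\sum_{t\in b}\Pr[I_t]$. Using $\gamma B\le2L$ and Lemma 5.4,

$$\sum_{t\text{ active in }b}\mathrm E[\sigma_bY_j(s_t)]\le8L\Pr[J_b]+2\sum_{t\in b}\Pr[I_t]\le10C_2\sum_{t\in b}\mathrm EF_t .$$

Since $10C_2\varepsilon=1/2$, the expected gain from the last term of the reward is at most the expected loss from the term $-F_t/2$. □

*Proof of Theorem 5.2.* For $y\in\mathcal Y$, let $\pi_y$ be the local policy that ignores the pads and answers according to $f_y$ and $g_y$. It never fails a test, so

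$$V(\pi_y)=\frac{3T}4+\varepsilon(B-L)\sum_{j=1}^kZ_j\psi_j(y),\qquad Z_j=\sum_{b:\,j(b)=j}\sigma_b .$$

The $Z_j$ are independent and symmetric. They satisfy $\mathrm EZ_j^2=\kappa$ and $\mathrm EZ_j^4\le3\kappa^2$, so Hölder's inequality gives $\mathrm E|Z_j|\ge\sqrt{\kappa/3}$. Write each $Z_j$ as $|Z_j|$ times an independent uniform sign, and apply Jensen's inequality to the magnitudes. By (6) and Lemma 5.5,

$$\mathrm E\Big[\max_{y\in\mathcal Y}V(\pi_y)-V(\mathcal A)\Big]\ge\frac{\varepsilon B}2\sqrt{\frac T{12kB}}\cdot\frac{\gamma k}{1600e}=\Omega\big(\gamma\sqrt{kBT}\big).$$

Finally, $\gamma B\ge L$ and $\gamma k=\sqrt{Mk}$, so $\gamma\sqrt{kBT}\ge(Mk)^{1/4}\sqrt{LT}$. Some fixed choice of signs gives at least the expected regret. The agents have at most $3|\mathcal U|$ and $3|W|$ observations, which Lemma 5.2(iii) bounds when $m=1$. □

*Proof of Theorem 5.1.* The upper bounds were proved in §5.1. An algorithm with a longer delay is also an algorithm with delay two, so it suffices to prove the lower bounds for $\Delta=2$.

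Let $K_0=4|\Sigma|^3$, and let $k^*$ be the right-hand side of (3). If $m\le\log_2K$ and $C$ is large enough, then $T\ge C\tau^2\ln K$ implies $k^*\ge12800M$.

For (b), take $m=\lfloor\log_2(K/(2|\Sigma|^3))\rfloor$, which is at least 1 and is $\Omega(\ln K)$. Let $k$ be the largest power of two not exceeding $k^*$. Theorem 5.2 gives regret

$$\Omega\big((Mk^*)^{1/4}\sqrt{LT}\big)=\Omega\big((LMT^2)^{1/3}\big)=\Omega\big((\tau^2T^2\ln K)^{1/3}\big).$$

For (c), take $m=1$, and let $k$ be the largest power of two not exceeding $\min\{N',k^*\}$. For $C$ large enough, (3) holds and each agent has at most $k(\ln k)^C\le N$ observations. Theorem 5.2 gives regret $\Omega(\tau^{3/4}\min\{N',k^*\}^{1/4}\sqrt T)$, which is the stated bound. □

The construction also has a consequence for a single learner.

**Corollary 5.1.** *In the single-agent model of [12] under (1), suppose that the learner competes with a given finite class of stationary policies. Suppose also that it must draw each $\pi_t$ from this class, using only the past rewards and a random seed. For the parameters of Theorem 5.1, the minimax regret over all MDPs and classes is $\Theta((\tau^2T^2\ln K)^{1/3})$. In the idealized setting it is $O(\sqrt{\tau T\ln K})$.*

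*Proof.* Theorem 4.1 and the blocking argument apply to any finite class. For the lower bound, take the class of local policies in the MDP of Theorem 5.2. A learner of the stated kind is then a team algorithm with no sharing. □

## 6. Conclusions and open problems.

State-free $\sqrt T$ regret extends from one agent to two when the history is shared after one step, and fails when it is shared after two. The idealized problem remains easy throughout. What breaks down is the passage from the idealized setting to the true dynamics, and Theorem 5.1 determines its cost.

Our example relies on correlated observations. We do not know the state-free rate for two agents that control independent MDPs and interact only through the reward. It is also open whether a few bits of immediate communication per step restore the rate $\sqrt T$, and whether the polylogarithmic gap in Theorem 5.1(c) can be closed.
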